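# When should the server sleep? – Optimal idling in multi-source sleep-wake server systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bufferless server with $k$ Poisson sources that wakes up by the N-policy. Service and setup times are general, with finite second moments. For one source, Xu, Wu, Huang and Sun proved that their Conditional Sleep (CS) scheme has an Age of Information (AoI) no larger than that of two classical idling schemes with the same energy consumption rate and Peak Age of Information (PAoI). We characterize the optimum over *all* causal idling schemes with a given sleeping probability $\theta\in(0,1)$. For $k\ge2$, any positively weighted sum of the AoIs is minimized by sleeping at once when an increasing index of the users' ages is below a threshold, and staying awake otherwise. One index serves every $\theta$. With suitable weights, this scheme gives every user a strictly smaller AoI than CS, at the same energy consumption rate and PAoI. CS with equal sleeping probabilities is within a factor 3 of the optimal AoI, and the constant is sharp. For one source, we optimize idling and wakeup jointly over causal strategies that wake up at arrival epochs.

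## I. Introduction

### A. Motivations

A server that processes status updates can save energy by sleeping, but its users' information ages in the meantime. Xu et al. [1] compared three rules for deciding when to sleep: Hysteresis Time (HT), Bernoulli Sleep (BS), and their CS scheme, which sleeps after a short service. Their comparison theorem [1, Theorem 3] assumes one source, the N-policy, and a common sleeping probability. It states that the three schemes have equal energy consumption rates and PAoI, while their AoIs satisfy
$$E[\Delta^{CS}]\le E[\Delta^{BS}]\le E[\Delta^{HT}].$$
For several sources, the ordering was observed numerically. Three questions remain:

- Which idling scheme is best among all causal ones?
- Can CS be improved for all users at the same time?
- How large can the improvement be?

With several sources, a sleep delays every user, while a delivery refreshes only one. The decisions are therefore coupled through a $k$-dimensional state. Moreover, a sleep has random length and affects the age of the packet served after it.

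### B. Key Contributions

The first three results fix the N-policy and compare schemes with a common sleeping probability $\theta\in(0,1)$.

- *Optimal idling scheme:* For $k\ge2$, an Index Sleep (IS) scheme is optimal among all causal schemes. This holds for weighted AoI and, under a moment condition, for sums of unbounded nondecreasing age penalties of polynomial growth (Theorem 3).
- *Improvement for every user:* We extend the ordering in [1] to all $k$ and to the whole age distribution (Theorem 2). For $k\ge2$, some IS scheme strictly beats CS for all users. Any causal scheme is matched for all users, up to an arbitrarily small error, by an IS scheme (Theorem 4).
- *Size of the gain:* CS with equal sleeping probabilities loses at most a factor 3 in each user's AoI. Two-source examples approach this factor however CS is tuned (Theorem 5).
- *Joint design for one source:* Among strategies that wake up at arrival epochs and have a given sleeping probability and mean sleep length, an explicit two-threshold strategy makes the age stochastically smallest (Theorem 6).

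Section II reviews earlier work and Section III gives the model. Sections IV and V state the results, Section VI works out an example, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Information Freshness with a Sleeping Server

The model and the CS scheme are from [1], which is the closest work. It also reports numerically that a constant threshold in CS can beat an exponential one. Gong and Huang [2] evaluated the age of synchronization for several sources under prescribed wakeup policies. Lin et al. [3], [4] tuned the timers of discontinuous reception for one source and observed the benefit of a zero inactivity timer. These studies work within parametric families of schemes.

### B. Threshold Policies for Information Freshness

Age thresholds are optimal for a single source that chooses its sampling times [5], [6]. Saurav and Vaze [7] obtained a threshold rule for Poisson arrivals with a transmission cost, and Gong et al. [8] obtained a two-threshold rule for a sensor. The wakeup threshold in Theorem 6 is of this kind. Bedewy et al. [9] treated several sources when the controller chooses both the source and the sampling time. Our server chooses neither.

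### C. Structural Methods in Dynamic Programming

We use the lattice argument of Topkis [10]. The property that we propagate is a version of $L^\natural$-convexity [11], which is closely related to multimodularity [12] and was applied to inventory control by Zipkin [13]. In our version, the deterministic diagonal shift is replaced by the random delay caused by a sleep. The index is a critical subsidy in the sense of Whittle [14]. Approximating Pareto optima by positively weighted sums goes back to Arrow, Barankin and Blackwell [15].

## III. System Model

### A. Queueing System

Source $i\in\{1,\dots,k\}$ sends packets to user $i$ as an independent Poisson process of rate $\lambda_i>0$. Let $\lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\lambda$. Service times are independent, and those of source $i$ are distributed as $H_i$. An idle server serves an arrival immediately. Arrivals during a service are lost.

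Let $t_0=0$ and let $t_n$ be the $n$th service completion. *Cycle $n$* is $(t_{n-1},t_n]$. Its first arrival occurs after a time $L_n\sim\mathrm{Exp}(\lambda)$. The packet served in it has source $J_n$ and service time $S_n$.

### B. Idling Schemes

A *causal idling scheme* chooses $D_n\in[0,\infty]$ from the history $\mathcal F_{n-1}$ at time $t_{n-1}$, which includes any private randomization. The server falls asleep if nothing arrives within time $D_n$. Thus $\sigma_n=1\{L_n>D_n\}$ indicates a sleep in cycle $n$. Nothing is observed before the first arrival, so this covers every nonanticipating rule for falling asleep. The scheme has *sleeping probability* $\theta$ if $\frac1n\sum_{m\le n}E[\sigma_m]\to\theta$.

A scheme is *local* if $D_{n+1}$ is a fixed function of $(J_n,S_n)$ and fresh randomization. We then write $\theta_j=P(\sigma_{n+1}=1\mid J_n=j)$, so that $\theta=\sum_jp_j\theta_j$. The schemes of [1] are local. Given $J_n=j$, they act as follows.

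- *HT:* $D_{n+1}$ is drawn independently of $S_n$.
- *BS:* An independent coin sets $D_{n+1}=0$ with probability $\theta_j$, and $D_{n+1}=\infty$ otherwise.
- *CS:* $D_{n+1}=0$ if $S_n<B_j$, and $D_{n+1}=\infty$ otherwise. The independent threshold $B_j$ is exponential in the theorems of [1]. Here it may have any distribution.

### C. Wakeup Scheme

Under the N-policy, the $N$th arrival of a sleep starts an independent setup time $U$. The newest packet is served when the setup ends. A sleep thus postpones service by $\xi$, the sum of $U$ and $N-1$ interarrival times. The served packet has waited a time $G$, where $0\le G\le\xi$. It is distributed as the minimum of $U$ and an independent $\mathrm{Exp}(\lambda)$ variable. We assume $E[\xi]>0$, since otherwise sleeping does not affect the ages.

We draw a pair $(\xi_n,G_n)$ for every cycle. The inputs $L_n$, $(\xi_n,G_n)$ and $(J_n,S_n)$ are independent of one another and of $\mathcal F_{n-1}$. Generic copies are written without the subscript.

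### D. Information Freshness Metrics

Let $\Delta_i(t)$ be the age of user $i$, and let $a(n)=(\Delta_i(t_n))_{i\le k}$. Unless stated otherwise, $a(0)=0$. Cycle $n$ has length $Y_n=L_n+\sigma_n\xi_n+S_n$ and ends with the age peak $X_n=a_{J_n}(n-1)+Y_n$. Afterwards,
$$a_i(n)=\begin{cases}\sigma_nG_n+S_n,&i=J_n,\\ a_i(n-1)+Y_n,&i\ne J_n.\end{cases}\tag{1}$$

Fix $r\ge1$ and assume that $U$ and all $H_i$ have finite moments of order $r+1$. A *penalty* is a nondecreasing function $f_i:[0,\infty)\to[0,\infty)$ with $f_i(x)=O(x^r)$ as $x\to\infty$. Its primitive $F_i(x)=\int_0^xf_i$ is convex. The cost of a scheme is
$$C(f)=\limsup_{n\to\infty}\frac{E\int_0^{t_n}\sum_if_i(\Delta_i(t))\,dt}{E[t_n]}.\tag{2}$$
The AoI $E[\Delta_i]$ is the case in which $f_i(x)=x$ and the other penalties vanish. It needs only $r=1$. The PAoI $E[A_i]$ is the limiting ratio of the expected sum of user $i$'s peaks to their expected number.

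### E. Energy Consumption Rate

The server draws power $P_B$, $P_{ID}$, $P_{SL}$ and $P_{ST}$ when busy, idle, asleep and in setup. The rate $E[P]$ is the limit of the expected energy used by time $t_n$, divided by $E[t_n]$. For stationary ergodic schemes, all these metrics agree with the time averages in [1].

## IV. Queueing Analysis

### A. Closed-form Expressions

The energy and PAoI formulas of [1, Theorem 1] extend to every causal scheme. Let $\tau=1/\lambda+E[S]+\theta E[\xi]$.

**Proposition 1.** *Every causal idling scheme with sleeping probability $\theta$ satisfies*
$$E[P]=\frac1\tau\Big[P_BE[S]+\frac{1-\theta}{\lambda}P_{ID}+\theta\Big(\frac N\lambda P_{SL}+E[U]P_{ST}\Big)\Big],\tag{3}$$
$$E[A_i]=\tau/p_i+\theta E[G]+E[H_i],\tag{4}$$
$$\tau C(f)=\limsup_{n}\frac1n\sum_{m\le n}E[F_{J_m}(X_m)]-\theta E[F_J(G+S)]-(1-\theta)E[F_J(S)].\tag{5}$$

*Proof:* See Appendix A.

Fixing $\theta$ therefore fixes the energy consumption rate and every PAoI. Only the first term of (5) is left to optimize.

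### B. Idling Scheme Comparison

**Theorem 2.** *Let $k\ge1$, and let HT, BS and CS have the same $\theta_1,\dots,\theta_k$ under the N-policy. Then, for all penalties,*
$$C^{CS}(f)\le C^{BS}(f)\le C^{HT}(f).$$

*Proof:* See Appendix B.

Indicator penalties show that each user's age is stochastically ordered across the three schemes. Theorem 3 of [1] is the case $k=1$, $f_1(x)=x$.

## V. Optimal Sleep-wake Strategies

### A. Optimal Idling Scheme

Given $I:\mathbb R_+^k\to\mathbb R$ and $\nu\in\mathbb R$, the *Index Sleep* scheme $\mathrm{IS}(\nu)$ sets
$$D_{n+1}=0\ \text{ if } I(a(n))<\nu,\qquad D_{n+1}=\infty\ \text{ otherwise}.$$

**Theorem 3.** *Let $k\ge2$, fix the N-policy, and let $f_1,\dots,f_k$ be unbounded penalties. There is a function $I$, strictly increasing in each coordinate and with bounded sublevel sets, for which the following hold.*

1. *Under $\mathrm{IS}(\nu)$, the chain $a(n)$ is uniformly ergodic. Its sleeping probability $\theta(\nu)$ is continuous and nondecreasing in $\nu$, and takes every value in $(0,1)$.*
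2. *Every causal idling scheme with sleeping probability $\theta(\nu)$ has the same energy consumption rate and PAoI as $\mathrm{IS}(\nu)$, and has $C(f)\ge C^{\mathrm{IS}(\nu)}(f)$.*

*Proof:* See Appendix C.

The index depends on neither $\theta$ nor the power levels, so a change of energy budget only moves the threshold. The theorem also shows that hysteresis is unnecessary, even when the timer may depend on the whole history. Waiting makes all users older, and older users make a sleep more costly.

### B. Improvement for Every User

A smaller weighted sum could still leave one user worse off. The next theorem shows that the weights can be chosen to avoid this. A *weighted IS scheme* is a scheme from Theorem 3 with $f_i(x)=w_ix$ and all $w_i>0$.

**Theorem 4.** *Let $k\ge2$, fix the N-policy, and let $\pi$ be a causal idling scheme with sleeping probability $\theta\in(0,1)$.*

1. *For every $\varepsilon>0$, some weighted IS scheme with sleeping probability $\theta$ has $E[\Delta_i^{IS}]\le E[\Delta_i^\pi]+\varepsilon$ for all $i$.*
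2. *If $\pi$ is local and all $\theta_j>0$, some weighted IS scheme with sleeping probability $\theta$ has $E[\Delta_i^{IS}]<E[\Delta_i^\pi]$ for all $i$.*

*Proof:* See Appendix D.

Exponential thresholds in CS always give $\theta_j>0$. Hence, for $k\ge2$ and $\theta<1$, the schemes of [1] with common $\theta_j$ and a suitable IS scheme satisfy
$$E[\Delta_i^{IS}]<E[\Delta_i^{CS}]\le E[\Delta_i^{BS}]\le E[\Delta_i^{HT}]\quad\text{for all }i,$$
with equal energy consumption rates and PAoI.

### C. Size of the Gain

**Theorem 5.** *Under the N-policy, the following hold.*

1. *Let CS and BS have $\theta_1=\dots=\theta_k=\theta$. For every causal idling scheme $\pi$ with sleeping probability $\theta$ and every $i$,*
$$E[\Delta_i^{CS}]\le E[\Delta_i^{BS}]\le3E[\Delta_i^\pi].$$
2. *For every $\varepsilon>0$, there are a two-source system with $N=1$, a value $\theta\in(0,1)$, and a weighted IS scheme with sleeping probability $\theta$, such that every local scheme with sleeping probability $\theta$ has $E[\Delta_1]\ge(3-\varepsilon)E[\Delta_1^{IS}]$.*

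*Proof:* See Appendix E.

Part 2 allows any CS thresholds and any split of $\theta$ between the sources. The loss arises because a local scheme forgets that user 1 has already waited through a long setup.

### D. Joint Idling and Wakeup for a Single Source

Let $k=1$. We now also let the server choose causally at which arrival of a sleep to start the setup. Let $N_n\ge1$ be the number of that arrival in cycle $n$. A strategy has *parameters* $(\theta,\bar N)$ if its sleeping probability is $\theta$ and $\frac1n\sum_{m\le n}E[\sigma_mN_m]\to\theta\bar N$.

Fix $\theta\in(0,1]$ and $1\le\bar N<\infty$, and let
$$\mu=\theta\,\mathrm{Law}(G+S)+(1-\theta)\,\mathrm{Law}(S).$$
Choose $s(a)=1\{a<b\}+\alpha1\{a=b\}$ with $\alpha\in[0,1]$, and then $c\ge0$, so that
$$\int s\,d\mu=\theta,\qquad\lambda\int s(a)(c-a)^+\,\mu(da)=\theta(\bar N-1).\tag{6}$$
Here $b$ is a $\theta$-quantile of $\mu$, with $b=\infty$ if $\theta=1$, and $c$ exists by continuity. The *age-threshold scheme* sleeps at once with probability $s(a(n))$, and otherwise stays awake. The *two-threshold strategy* does the same, and starts the setup at the first arrival at which the user's age is at least $c$.

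**Theorem 6.** *For $k=1$, the following hold for all penalties simultaneously.*

1. *Under the N-policy, the age-threshold scheme has sleeping probability $\theta$ and minimizes $C(f)$ among causal idling schemes with that sleeping probability.*
2. *The two-threshold strategy has parameters $(\theta,\bar N)$ and minimizes $C(f)$ among causal strategies with these parameters that wake up at arrival epochs. All such strategies satisfy (3) and (4), with $N$ replaced by $\bar N$ there and in $\tau$.*

*Proof:* See Appendix F.

## VI. Numerical Study

Take $k=1$, $\lambda=1$, $H_1\sim\mathrm{Exp}(1)$, $U=0$, $N=\bar N=2$ and $\theta=1/2$. Write $\ell=\ln2$. HT uses the constant timer $\ell$, CS uses $B_1\sim\mathrm{Exp}(1)$, and (6) gives $b=\ell$ and $c=2-\ell$. The time $V$ between service starts has mean $5/2$, and (5) gives $E[\Delta_1]=1+E[V^2]/5$. All five strategies below have PAoI $3.5$ and the same energy consumption rate.

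| Strategy | HT | BS | CS | Age-threshold | Two-threshold |
|---|---|---|---|---|---|
| $E[V^2]$ | $9+\ell$ | $9$ | $8.5$ | $9-\ell$ | $8-\ell+\ell^2$ |
| AoI | 2.939 | 2.800 | 2.700 | 2.661 | 2.557 |

## VII. Conclusion and Future Research

Under the N-policy, an optimal idling scheme compares one increasing function of the users' ages with a threshold. With several sources, such a scheme can improve on CS for every user, and the gain for one user can approach a factor 3.

For $k\ge2$, the index is defined through a $k$-dimensional optimality equation, and we give no closed form or complexity bound for it. Optimizing the wakeup rule for several sources is left open. So is the case of wakeups between arrivals, as in the single-sleep and multiple-sleep schemes.

## Appendix A: Proof of Proposition 1

Let $M_i=\min\{m:J_m=i\}$ and $T_i=\sum_{m\le M_i}(L_m+\xi_m+S_m)$. Since $M_i$ is geometric, conditioning on it and applying Minkowski's inequality gives $E[T_i^{r+1}]<\infty$. Reading (1) backwards to the last delivery to user $i$, and using $G\le\xi$, we obtain for any deterministic initial state
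$$a_i(n)\le_{st}a_i(0)+T_i.\tag{7}$$
Thus $|a(n)|^{r+1}$ and $X_n^{r+1}$ are uniformly integrable over all $n$ and all schemes.

Integrating the age between deliveries gives
$$\int_0^{t_n}f_i(\Delta_i(t))\,dt=\sum_{m\le n:\,J_m=i}\big[F_i(X_m)-F_i(\sigma_mG_m+S_m)\big]+F_i(a_i(n)).$$
The last term has bounded expectation, $\sigma_m$ is independent of $(\xi_m,G_m,J_m,S_m)$, and $E[t_n]/n\to\tau$. This proves (5). Taking $f_i\equiv1$ proves (4).

Given $\mathcal F_{n-1}$, a sleep occurs with probability $e^{-\lambda D_n}$, and the expected idle time is $(1-e^{-\lambda D_n})/\lambda$. By memorylessness, a sleep has mean length $N/\lambda$. It is followed by a setup of mean $E[U]$. Summing over cycles proves (3). ∎

## Appendix B: Proof of Theorem 2

We apply the covariance argument of [1] to general convex functions. Let $V_n=S_n+L_{n+1}+\sigma_{n+1}\xi_{n+1}$. Let $\phi$ be convex and nondecreasing with growth $O(x^{r+1})$. Then $\psi(x)=E[\phi(x+L+\xi)-\phi(x+L)]$ is nondecreasing. Conditionally on $J_n=j$, memorylessness gives
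$$E[\phi(V_n)]=E[\phi(H_j+L)]+E[e^{-\lambda D}\psi(H_j+D)].$$
Here and below, a term with the factor $e^{-\lambda D}$ is zero when $D=\infty$.

Under BS, the last term equals $\theta_jE[\psi(H_j)]$. Under HT it is at least this value, because $D$ is independent of $H_j$ and $E[e^{-\lambda D}]=\theta_j$. Under CS it is at most this value by Chebyshev's covariance inequality, because $P(B_j>x)$ is nonincreasing in $x$.

Suppose that $l\ge2$ and $m>l$ are consecutive cycles serving user $i$. Then
$$X_m=\sigma_lG_l+V_l+\dots+V_{m-1}+S_m.$$
Given $J_l,\dots,J_m$, the summands are independent under a local scheme. The first and last have the same laws under all three schemes. Replacing the $V$'s one at a time orders the conditional means of $F_i(X_m)$. The probability that no such $l$ exists tends to zero as $m\to\infty$, so that event is negligible by (7). Now apply (5). ∎

## Appendix C: Proof of Theorem 3

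### A. A Class of Value Functions

We charge a price $z\in\mathbb R$ per sleep and treat $z$ as an extra coordinate. Let $\mathbf 1=(1,\dots,1)$, and let $R_j(a,g)$ be $a$ with its $j$th coordinate replaced by $g$. For a function $v(a,z)$ and $s\in\{0,1\}$, define
$$W_j(a,g,z)=E\big[v(R_j(a+L\mathbf 1,g)+H_j\mathbf 1,z)\big],$$
$$Q_s(a,z)=sz+\sum_jp_jE\big[F_j(a_j+L+s\xi+H_j)+W_j(a+s\xi\mathbf 1,sG,z)\big].$$
These are the costs of staying awake ($s=0$) and of sleeping at once ($s=1$). Put $\mathcal Tv=\min\{Q_0,Q_1\}$ and $\Gamma=Q_1-Q_0$. Also put
$$\Phi_i(x)=E[F_i(x+T_i)],\qquad\Phi(a)=\sum_i\Phi_i(a_i),$$
$$\psi_j(x)=E[F_j(x+L+\xi+H_j)-F_j(x+L+H_j)].$$
Each $\psi_j$ is nondecreasing by convexity.

Let $\mathcal V$ be the class of continuous functions on $\mathbb R_+^k\times\mathbb R$ with these properties:

- (V1) $v$ is submodular in $(a,z)$, that is, $v(x\wedge y)+v(x\vee y)\le v(x)+v(y)$.
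- (V2) $z+E[v(a+\xi\mathbf 1,z)]-v(a,z)$ is nondecreasing in $(a,z)$.
- (V3) $0\le v(a',z)-v(a,z)\le\Phi(a')-\Phi(a)$ whenever $a\le a'$.

The class contains $0$. It is closed under multiplication by $\beta\in[0,1]$ and under adding a continuous function of $z$.

**Lemma 7.** *If $v\in\mathcal V$, then $\mathcal Tv\in\mathcal V$, and*
$$\Gamma(a,z)-\sum_jp_j\psi_j(a_j)\ \text{ is nondecreasing in }(a,z).\tag{8}$$

*Proof:* The function $W_j$ does not depend on $a_j$, and in its other arguments it is an average of translates of $v$. It is therefore submodular, and
$$W_j(a,g,z)-W_j(a,g',z)\ \text{ is nondecreasing in }(a,z)\text{ whenever }g\le g'.\tag{9}$$
The function in (8) is the $p_j$-weighted average of
$$E\big[W_j(a+\xi\mathbf 1,G,z)-W_j(a+\xi\mathbf 1,\xi,z)\big]+\big\{z+E[W_j(a+\xi\mathbf 1,\xi,z)]-W_j(a,0,z)\big\}.$$
The first term is nondecreasing by (9), since $G\le\xi$. The second is the mean of the function in (V2) at the point $R_j(a+L\mathbf 1,0)+H_j\mathbf 1$, so it is nondecreasing too. This proves (8). In particular, $\Gamma$ is nondecreasing.

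For (V1), note that $Q_0$ and $Q_1$ are submodular. If the same action is optimal at $x$ and $y$, the required inequality follows at once. Otherwise, say action 1 is optimal at $x$ and action 0 at $y$. Then
$$\begin{aligned}\mathcal Tv(x\wedge y)+\mathcal Tv(x\vee y)&\le\Gamma(x\wedge y)+Q_0(x\wedge y)+Q_0(x\vee y)\\&\le\Gamma(x)+Q_0(x)+Q_0(y)=\mathcal Tv(x)+\mathcal Tv(y).\end{aligned}$$

For (V2), use $\mathcal Tv=Q_0+\min\{0,\Gamma\}$ at $a+\xi\mathbf 1$ and $\mathcal Tv=Q_1-\max\{0,\Gamma\}$ at $a$. The price and the $F_j$ terms cancel, leaving
$$\begin{aligned}z+E[\mathcal Tv(a+\xi\mathbf 1,z)]-\mathcal Tv(a,z)={}&E[\min\{0,\Gamma(a+\xi\mathbf 1,z)\}]+\max\{0,\Gamma(a,z)\}\\&+\sum_jp_jE\big[W_j(a+\xi\mathbf 1,0,z)-W_j(a+\xi\mathbf 1,G,z)\big].\end{aligned}$$
All three terms are nondecreasing, the last by (9).

For (V3), each $Q_s$ is nondecreasing in $a$. Its increment from $a$ to $a'$ is at most the corresponding increment of
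$$\sum_i\Big\{p_iE[F_i(a_i+L+s\xi+H_i)]+\sum_{j\ne i}p_jE[\Phi_i(a_i+L+s\xi+H_j)]\Big\}.$$
By convexity, this increment is largest for $s=1$. For $s=1$ the expression equals $\Phi(a)$, by conditioning $T_i$ on its first cycle. Both bounds pass to the minimum over $s$. Continuity follows by dominated convergence. ∎

### B. The Optimality Equation

**Lemma 8.** *There are $h\in\mathcal V$ with $0\le h\le\Phi$ and a function $\rho(z)$ such that $\rho+h=\mathcal Th$.*

*Proof:* We use the vanishing discount method. For $\beta\in(0,1)$, let $v^0=0$ and $v^{m+1}=\mathcal T(\beta v^m)$. These functions lie in $\mathcal V$ by Lemma 7. The function $v^m$ is the optimal discounted cost of $m$ cycles when $D_n\in\{0,\infty\}$ and cycle $n$ costs $z\sigma_n+F_{J_n}(X_n)$.

By (7), the expected absolute cost of any cycle is at most $K(a,z)=|z|+K_0(1+|a|^{r+1})$ for a constant $K_0$. Hence $|v^{m+1}-v^m|\le\beta^mK$. The limit $v_\beta$ lies in $\mathcal V$ and solves $v_\beta=\mathcal T(\beta v_\beta)$.

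Let $\rho_\beta(z)=(1-\beta)v_\beta(0,z)$ and $h_\beta(a,z)=v_\beta(a,z)-v_\beta(0,z)$. Then
$$\rho_\beta+h_\beta=\mathcal T(\beta h_\beta),\qquad h_\beta\in\mathcal V,\qquad0\le h_\beta\le\Phi.$$
We have $|\rho_\beta(z)|\le K(0,z)$. Also $\rho_\beta$ is 1-Lipschitz, since the discounted number of sleeps is at most $1/(1-\beta)$. By (V3), the $h_\beta$ are locally equicontinuous in $a$, uniformly in $z$.

For equicontinuity in $z$, take $z<z'$ and set $d(a)=h_\beta(a,z)-h_\beta(a,z')$. Then $d(0)=0$, and $d$ is nondecreasing by (V1). By (V2), $E[d(a+\xi\mathbf 1)]\le d(a)+z'-z$. Iterating gives
$$E[d((\xi_1+\dots+\xi_m)\mathbf 1)]\le m(z'-z).$$
Given $M$, choose $m$ with $P(\xi_1+\dots+\xi_m\ge M)\ge1/2$. Then $0\le d\le2m(z'-z)$ on $[0,M]^k$, for every $\beta$.

By the Arzelà–Ascoli theorem, $(\rho_\beta,h_\beta)$ converges locally uniformly along a sequence $\beta\uparrow1$. Dominated convergence carries the equation and (V1)–(V3) to the limit. ∎

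### C. The Index

From now on, $Q_s$ and $\Gamma$ are formed with $v=h$. The function $\Gamma$ is continuous and satisfies (8). Since $0\le h\le\Phi$, there is a constant $K_1$ with
$$|\Gamma(a,z)-z|\le K_1(1+|a|^{r+1}).\tag{10}$$
We have $\psi_j(x)=E\int_0^\xi f_j(x+L+H_j+u)\,du\ge E[\xi]f_j(x)\to\infty$. Moreover, $\psi_j$ is strictly increasing. Indeed, $L$ has a positive density on $(0,\infty)$, and unboundedness of $f_j$ gives $\int_{y_0}^\infty[f_j(y+\delta)-f_j(y)]\,dy=\infty$ for all $y_0\ge0$ and $\delta>0$. By (8), $\Gamma$ is strictly increasing in each $a_j$ and tends to infinity with $|a|$.

Define
$$I(a)=\max\{\nu:\Gamma(a,-\nu)\ge0\}.$$
The maximum exists by continuity and (10). Since $\Gamma$ is nondecreasing in $z$,
$$I(a)<\nu\iff\Gamma(a,-\nu)<0.\tag{11}$$
Thus $I$ is measurable and has bounded sublevel sets. If $a'\ge a$ and $a'\ne a$, then $\Gamma(a',-I(a))>0$, and continuity in $z$ gives $I(a')>I(a)$.

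### D. Ergodicity and the Sleeping Probability

Fix $\bar\nu$, and choose $M$ such that $I(a)\ge\bar\nu$ whenever $a_1\ge M$. Consider the event
$$L_1>M,\qquad J_1=2,\qquad(J_2,\dots,J_{k+1})=(2,3,\dots,k,1),$$
which has positive probability. On this event, for any initial state and any $\nu\le\bar\nu$, the server stays awake in cycles $2,\dots,k+1$. These cycles serve every user, so $a(k+1)$ does not depend on $a(0)$.

Two copies driven by the same inputs therefore coalesce at a geometric rate. The chain converges in total variation to a unique stationary law, uniformly in the initial state and in $\nu\le\bar\nu$. Hence $\theta(\nu)$ exists, and by (7) the upper limit in (2) is a limit.

To prove continuity at $\nu$, start from a state with $I(a(0))\ne\nu$. Under $\mathrm{IS}(\nu)$, the decision $\sigma_n$ is determined by $a(n-1)$. Given this state and the other inputs of cycle $n$, the value $I(a(n))$ is strictly increasing in $L_n$, because $k\ge2$. Thus almost surely $I(a(n))\ne\nu$ for all $n$. Any fixed number of initial decisions is then unchanged when the threshold is sufficiently close to $\nu$. So $E[\sigma_n]$ is continuous at $\nu$ for each $n$, and uniform convergence gives continuity of $\theta$ at $\nu$.

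Finally, $\theta(\nu)=0$ for $\nu\le I(0)$. By (7), for any $M$,
$$\nu>I(M\mathbf 1)\ \Longrightarrow\ \theta(\nu)\ge1-\sum_iP(T_i>M).\tag{12}$$
So $\theta(\nu)\to1$ as $\nu\to\infty$, and every value in $(0,1)$ is attained.

### E. Optimality

Set $z=-\nu$ and omit it from the notation. Consider any causal scheme, and write $a=a(n-1)$ and $D=D_n$. Memorylessness and Lemma 8 give
$$\begin{aligned}E[F_{J_n}(X_n)-\nu\sigma_n+h(a(n))\mid\mathcal F_{n-1}]&=Q_0(a)+e^{-\lambda D}\Gamma(a+D\mathbf 1)\\&=\rho+h(a)+e_n,\end{aligned}\tag{13}$$
where $e_n=e^{-\lambda D}\Gamma(a+D\mathbf 1)-\min\{0,\Gamma(a)\}$. Let $\mathcal E_n$ be the event that $\sigma_n\ne1\{I(a)<\nu\}$. Monotonicity of $\Gamma$ and (11) imply
$$e_n\ge e^{-\lambda D}\Gamma(a)-\min\{0,\Gamma(a)\}=|\Gamma(a)|\,P(\mathcal E_n\mid\mathcal F_{n-1}).$$
Under $\mathrm{IS}(\nu)$ we have $e_n=0$.

Take expectations in (13) and sum over cycles. The $h$ terms telescope, and $E[h(a(n))]$ is bounded by (7). For a scheme with sleeping probability $\theta(\nu)$, equation (5) then yields
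$$\tau\big[C(f)-C^{\mathrm{IS}(\nu)}(f)\big]\ge\limsup_n\frac1n\sum_{m\le n}E\big[|\Gamma(a(m-1))|\,1_{\mathcal E_m}\big]\ge0.\tag{14}$$
Together with Proposition 1, this proves part 2.

Let $m(\nu)$ be the stationary mean of $F_{J_n}(X_n)$ under $\mathrm{IS}(\nu)$. Applying (13) to $\mathrm{IS}(\nu')$ gives $m(\nu)-\nu\theta(\nu)\le m(\nu')-\nu\theta(\nu')$. Adding the same inequality with $\nu$ and $\nu'$ exchanged gives $(\nu-\nu')(\theta(\nu)-\theta(\nu'))\ge0$. This completes part 1. ∎

## Appendix D: Proof of Theorem 4

Take $r=1$, and let $w$ range over positive vectors with $\sum_iw_i=1$. For each $w$, choose a weighted IS scheme with sleeping probability $\theta$. Denote its threshold by $\nu_w$, its stationary law by $\mu_w$, and its AoI vector by $x(w)$. Write $\Gamma_w$ for the corresponding function $\Gamma(\cdot,-\nu_w)$. By (8),
$$\Gamma_w(a')-\Gamma_w(a)\ge E[\xi]\sum_jp_jw_j(a_j'-a_j)\qquad(a\le a').\tag{15}$$
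The vectors $x(w)$ are uniformly bounded by (5) and (7). Put $\varphi(w)=w\cdot x(w)$. Optimality at $w$ and at $w'$ gives
$$(w'-w)\cdot x(w')\le\varphi(w')-\varphi(w)\le(w'-w)\cdot x(w).\tag{16}$$

*Step 1: $x$ is continuous.* Fix $w$ and let $w'\to w$. By (16), $w\cdot x(w')\to\varphi(w)$. Let $\mathcal D$ be the set of states at which the two schemes disagree. Applying (14), with the scheme for $w'$ as the competitor, gives $\int_{\mathcal D}|\Gamma_w|\,d\mu_{w'}\to0$.

Under the scheme for $w'$, condition on $a(n-1)$ and all inputs of cycle $n$ except $L_n$. By (15), $\Gamma_w(a(n))$ increases in $L_n$ at rate at least $c_w=E[\xi]\min_jp_jw_j$. The density of $L_n$ is at most $\lambda$. Hence, for every $\eta>0$,
$$\mu_{w'}(\mathcal D)\le\frac{2\lambda\eta}{c_w}+\frac1\eta\int_{\mathcal D}|\Gamma_w|\,d\mu_{w'}.$$
It follows that $\mu_{w'}(\mathcal D)\to0$.

Run both schemes with the same inputs from a common state drawn from $\mu_{w'}$. They agree for $n$ cycles except with probability at most $n\mu_{w'}(\mathcal D)$. Let $w'\to w$ and then $n\to\infty$, using uniform ergodicity of the scheme for $w$. The stationary laws of $(J_n,X_n)$ therefore converge in total variation. Uniform integrability and (5) give $x(w')\to x(w)$. By (16), $\varphi$ is differentiable on the open simplex with gradient $x(w)$.

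*Step 2: choosing the weights.* Let $y_i=E[\Delta_i^\pi]$. Suppose that $\delta\ge0$ satisfies
$$w\cdot y\ge\varphi(w)+\delta\quad\text{for all }w.\tag{17}$$
For $\eta>0$, the function $\varphi(w)-w\cdot y+\eta\sum_i\ln w_i$ attains its maximum in the open simplex. At the maximizer, $x_i(w)-y_i+\eta/w_i$ has the same value for all $i$. Averaging with weights $w_i$ shows that this value is $\varphi(w)-w\cdot y+k\eta$. Therefore
$$x_i(w)<y_i-\delta+k\eta\quad\text{for all }i.$$
Theorem 3 gives (17) with $\delta=0$, which proves part 1.

*Step 3: a uniform gap for local schemes.* Choose $M_0$ with $1-\sum_iP(T_i>M_0)>\theta$. By (11) and (12), $\Gamma_w(M_0\mathbf 1)\ge0$ for every $w$. The constant in (10) can be chosen independently of $w$, since all $w_i\le1$. Thus $\Gamma_w(0)$ is bounded below uniformly in $w$. By (15), there is an $M$, independent of $w$, such that $\Gamma_w(a)\ge1$ whenever $a_i\ge M$ for some $i$ with $w_i\ge1/k$.

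Given $w$, fix such an $i$. Under the local scheme $\pi$, the event
$$\{L_{n-1}>M,\ J_{n-1}\ne i,\ \sigma_n=1\}$$
has probability at least $e^{-\lambda M}\min_jp_j\theta_j$. On it, $\Gamma_w(a(n-1))\ge1$ and $\mathcal E_n$ occurs. So (14) gives (17) with $\delta=\tau^{-1}e^{-\lambda M}\min_jp_j\theta_j>0$. Taking $\eta=\delta/k$ proves part 2. ∎

## Appendix E: Proof of Theorem 5

### A. Upper Bound

The area under $\Delta_i$ in cycle $n$ is $a_i(n-1)Y_n+Y_n^2/2$. Under BS with equal sleeping probabilities, the pairs $(Y_n,J_n)$ are i.i.d., and $Y_n$ is independent of $a(n-1)$. The age $a_i(n)$ is at most the total length of the cycles back to and including the last one serving user $i$. Wald's identity gives $E[a_i(n)]\le\tau/p_i$. Writing $m_2$ for $E[Y_n^2]$ under BS, we get
$$E[\Delta_i^{BS}]\le\frac{\tau}{p_i}+\frac{m_2}{2\tau}.\tag{18}$$

Under $\pi$, the $K_n$ deliveries to user $i$ split $[0,t_n]$ into at most $K_n+1$ intervals. The area under $\Delta_i$ is therefore at least $t_n^2/(2(K_n+1))$. By the Cauchy–Schwarz inequality, its mean is at least $(E[t_n])^2/(2(np_i+1))$. Thus $E[\Delta_i^\pi]\ge\tau/(2p_i)$.

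Also, under $\pi$,
$$E[Y_n^2]=E[(L+S)^2]+E[\sigma_n]\big(E[\xi^2]+2E[\xi]E[S]\big)+2E[\xi]E[\sigma_nL_n].$$
Memorylessness gives $E[\sigma_nL_n]\ge E[\sigma_n]/\lambda$, with equality under BS. Thus $E[\Delta_i^\pi]\ge m_2/(2\tau)$. Inserting both lower bounds into (18) and using Theorem 2 proves part 1.

### B. Sharpness

For small $q>0$, take $k=2$, $N=1$, $p_1=q^2$, $\lambda=q^{-3}$ and $H_1=H_2=1/\lambda$. Let $U=1$ with probability $q$, and $U=0$ otherwise. A *block* consists of the cycles after one delivery to user 1, up to and including the next. Its number of cycles $M$ is geometric with mean $1/p_1$.

Let $\pi$ sleep at once in each cycle of a block until a setup of length 1 has occurred, and stay awake for the rest of the block. The number of sleeps per block is geometric with success probability $q+q^2-q^3$. With $u=1/(1+q-q^2)$, the renewal reward theorem gives
$$\theta=qu,\qquad\tau/p_1=u+2q.$$
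A peak of user 1 consists of at most one unit of setup time, the sum of $L+S$ over a block, and the previous packet's waiting and service times. The terms other than the setup have $L^2$ norm $O(1/(\lambda p_1))=O(q)$. By (5),
$$E[\Delta_1^\pi]\le\frac{(1+O(q))^2}{2(u+2q)}\longrightarrow\frac12\qquad(q\to0).$$

Now take any local scheme with sleeping probability $\theta$. In a block, $M-1$ cycles follow a delivery to user 2. Let $K$ count those that contain a setup of length 1. Given $M$, it is binomial with parameters $M-1$ and $\theta_2q$. Since $E[M-1]=p_2/p_1$ and $E[(M-1)(M-2)]=2(p_2/p_1)^2$,
$$E[K]=u-\theta_1q\ge u-q,\qquad E[K^2]=E[K]+2(E[K])^2.$$
The area under $\Delta_1$ in the block is at least $K^2/2$. By the renewal reward theorem,
$$E[\Delta_1]\ge\frac{(u-q)+2(u-q)^2}{2(u+2q)}\longrightarrow\frac32.$$
This bound is uniform over local schemes. Theorem 4, part 1, lets us replace $\pi$ by a weighted IS scheme with arbitrarily small loss. ∎

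## Appendix F: Proof of Theorem 6

The setup starts at an arrival, so $G_n$ is independent of the decisions in cycle $n$. Hence $a(n)=\sigma_nG_n+S_n$ has law
$$E[\sigma_n]\,\mathrm{Law}(G+S)+(1-E[\sigma_n])\,\mathrm{Law}(S).$$
For every strategy with sleeping probability $\theta$, and every measurable $\phi$ with $|\phi(x)|\le \mathrm{const}\cdot(1+x^{r+1})$, it follows that
$$\frac1n\sum_{m\le n}E[\phi(a(m))]\to\int\phi\,d\mu.\tag{19}$$
The proof of Proposition 1 also applies, with $\bar N$ in place of $N$. The bound $a(n)\le G_n+S_n$ controls the boundary term, and Wald's identity gives the mean sleeping time.

We first check the parameters of the proposed strategies. Let $\gamma=E[s(G+S)]-E[s(S)]$, which lies in $[-1,0]$. By (6), $E[\sigma_{n+1}]-\theta=\gamma(E[\sigma_n]-\theta)$, so the averages of $E[\sigma_n]$ tend to $\theta$. Under the two-threshold strategy, a sleep begun at age $a$ has $E[N_n-1]=\lambda(c-a)^+$. Equations (6) and (19) then give the parameter $\bar N$.

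For part 2, define
$$\chi_0(y)=E[F_1(y+S)],\qquad\chi_1(y)=E[F_1(y+U+S)],\qquad\delta(y)=E[\chi_1(y+L)]-\chi_1(y).$$
By convexity, $\delta$ and $\chi_1-\chi_0$ are nondecreasing. Let $y=y_1<y_2<\cdots$ be the user's ages at successive arrivals if the sleep were continued forever. The event $\{N_n>j\}$ is determined at the $j$th arrival, and $\chi_1$ is nondecreasing. Tonelli's theorem therefore gives
$$E[\chi_1(y_{N_n})]=\chi_1(y)+E\sum_{j<N_n}\delta(y_j).$$
Consequently,
$$E[\chi_1(y_{N_n})-\delta(c)(N_n-1)]\ge\chi_1(y)+\kappa(y),\qquad\kappa(y)=E\sum_{j\ge1}\min\{0,\delta(y_j)-\delta(c)\}.$$
Equality holds for $N_n=\min\{j:y_j\ge c\}$. The function $\kappa$ is bounded and nondecreasing, so $\psi(a)=E[(\chi_1+\kappa-\chi_0)(a+L)]$ is nondecreasing.

Write $a=a(n-1)$ and $x_n=e^{-\lambda D_n}$. Memorylessness and $\psi(a+D_n)\ge\psi(a)$ give
$$E[F_1(X_n)-\delta(c)\sigma_n(N_n-1)\mid\mathcal F_{n-1}]\ge E[\chi_0(a+L)]+x_n\psi(a).\tag{20}$$
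If $\theta<1$, then $b$ is finite, and monotonicity of $\psi$ gives
$$x_n\psi(a)\ge s(a)[\psi(a)-\psi(b)]+x_n\psi(b).\tag{21}$$
The two-threshold strategy attains equality in (20) and (21). Take expectations and average over $n$. By (19), the resulting lower bound on the average of $E[F_1(X_n)]$ is the same for all strategies with parameters $(\theta,\bar N)$.

If $\theta=1$, the averages of $E[1-x_n]$ tend to zero. By uniform integrability, the averaged right side of (20) then has the same limit for all strategies. In both cases, (5) proves part 2.

For part 1, take $\psi(a)=E[F_1(a+L+\xi+S)-F_1(a+L+S)]$ and omit the term $\delta(c)\sigma_n(N_n-1)$. Inequalities (20) and (21) hold as before, with equality for the age-threshold scheme, and the same averaging completes the proof. ∎
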